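\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Trained Deep Networks Are Linearly Connected at Polynomial Width,\\ but Need Not Share a Single Basin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss surface between independently trained neural networks appears to become convex as the width grows. Entezari et al.\ conjectured that, after permuting hidden units, the solutions found by gradient methods lie in one basin. We study this conjecture for networks of \emph{arbitrary depth} with layers of equal width, and find that the answer depends on the order of quantifiers and on the scaling. For ReLU networks with the standard initialization, trained in the regime where gradient descent is known to converge, \emph{polynomial} width suffices to align any fixed number of solutions so that the loss on their convex hull is nearly convex. Earlier bounds were exponential in the input dimension for one hidden layer and a tower of exponentials for deep networks. In the same regime the single-basin form of the conjecture is \emph{false at every large width}, already for one hidden layer and ten classes. In the feature-learning scaling, with smooth activations and any fixed number of steps, the single-basin form is \emph{true at every depth}, for both empirical and population risks. There, exponential width can be necessary even to align two networks.
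\end{abstract}

\section{Introduction}
The training loss of a neural network is not convex, yet wide networks often behave as if it were. Zhang, Shao and Salakhutdinov~\cite{zss} proposed that a network becomes less non-convex as its number $I$ of branches, or hidden units, increases. They plotted the loss on the plane through three independently trained networks and observed that it looks convex for large $I$. Their theorem bounds a different quantity, the duality gap, which compares two optimal values and does not constrain the loss on that plane. This paper studies the loss between trained networks directly. We show that:
\emph{Suitably ordered wide networks span a nearly convex loss surface, but whether one ordering rule serves all of them depends on the scaling.}

The order matters because permuting the units of a layer changes the parameters without changing the function. The \emph{barrier} between $\theta$ and $\theta'$ for a loss $\mathcal L$ is
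\[
\max_{t\in[0,1]}\ \mathcal L((1-t)\theta+t\theta')-(1-t)\mathcal L(\theta)-t\mathcal L(\theta').
\]
Entezari et al.~\cite{ent} conjectured that permutations remove the barrier between sufficiently wide trained networks. The conjecture is the basis of methods for merging models~\cite{ains,repair}. Following Sharma et al.~\cite{sharma}, we distinguish two forms.
\begin{itemize}
\item \emph{Weak form.} For two independent runs $\theta,\theta'$, with high probability there is a permutation $\pi$ such that the barrier between $\theta$ and $\pi\theta'$ is small.
\item \emph{Strong form (single basin).} There are a set $S$, which contains the outcome of a run with high probability, and a permutation $Q(\theta)$ for each $\theta\in S$, such that the barrier between $Q(\theta)\theta$ and $Q(\theta')\theta'$ is small for all $\theta,\theta'\in S$.
\end{itemize}
The formal conjecture in~\cite{ent} has the quantifiers of the strong form. To our knowledge, neither form was known for trained networks with two or more hidden layers.

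\medskip
\noindent\textbf{Our Contributions.} We treat the two usual scalings of a wide network.

First, we prove the weak form at polynomial width for the standard scaling (see Theorem~\ref{t1}). The result holds for $K$ networks at once, so $K=3$ covers the triangle spanned by three solutions.

Second, we disprove the strong form for the same scaling (see Theorem~\ref{t2}). Every ordering rule leaves a pair of solutions whose barrier grows with the width.

Finally, we prove the strong form for the feature-learning scaling, with an explicit convex basin (see Theorem~\ref{t3}), and show that polynomial width is not enough there (see Theorem~\ref{t4}).

\begin{center}
\begin{tabular}{lll}
\toprule
Size of output weights & Weak form & Strong form\\
\midrule
$I^{-1/2}$ (standard) & true at polynomial width & false at all large widths\\
$I^{-1}$ (feature learning) & true, may need exponential width & true at all large widths\\
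\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Notation.} Networks have input dimension $d$, $L$ hidden layers of width $I$, and $k$ outputs. The group $\Pi$ of permutations of hidden units has $(I!)^L$ elements and acts linearly on the parameters. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the operator norm. The standard basis vectors are $e_r$, and $\Delta_K$ is the probability simplex in $\R^K$.

\section{Linear Connectivity under the Standard Scaling}
We begin with the initialization that is most common in practice.

\medskip
\noindent\textbf{Network Setup.} Let $\theta=(W_1,\dots,W_L,A)$ and $\sigma(z)=\max(z,0)$. The network is
\begin{equation}\label{net}
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/I}\,\sigma(z_l),\qquad f(\theta;x)=Ah_L\in\R^k .
\end{equation}
The units of the last hidden layer form $I$ branches on a shared trunk. The initialization $\bar\theta$ has independent $N(0,1)$ entries. This is He initialization up to a fixed rescaling of each layer, which commutes with interpolation and with permutations. We make one assumption on training.

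\begin{assumption}[Radius $R$]\label{a1}
The trained network $\theta$ satisfies $|\theta-\bar\theta|\le R$, where $R\ge1$.
\end{assumption}

This is the regime of the global convergence theorems for deep networks. For example, the proofs in~\cite{als} show that gradient descent and SGD drive the squared loss on $n$ separated inputs to any target accuracy, with $R$ polynomial in $n$, $k$, $\log I$ and the inverse separation. We impose nothing else. Different runs may use different optimizers, mini-batches and even labels.

\begin{theorem}\label{t1}
Let $L\ge1$, $K\ge2$ and $\epsilon,\delta\in(0,1]$. Let $x_1,\dots,x_n$ be unit vectors with $|\ip{x_j,x_{j'}}|\le1-\delta$ for $j\ne j'$. Suppose that
\[
I\ \ge\ \max\Big\{I_0(L,K),\ \Big(\frac{nkR}{\delta\epsilon}\Big)^{20K}\Big\}.
\]
With probability at least $1-1/I$ over independent initializations $\bar\theta^1,\dots,\bar\theta^K$, the following holds. For all $\theta^1,\dots,\theta^K$ satisfying Assumption~\ref{a1}, there are $\pi_1,\dots,\pi_K\in\Pi$ such that
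\[
\Big|f\Big(\sum_r t_r\,\pi_r\theta^r;x_j\Big)-\sum_r t_rf(\theta^r;x_j)\Big|_\infty\le\epsilon\qquad\text{for all }t\in\Delta_K\text{ and }j\le n .
\]
Each $\pi_r$ moves at most $I^{4/5}$ units, all in the last hidden layer.
\end{theorem}

Thus averaging the weights has the same effect as averaging the predictions. Suppose that the loss of each example is convex and $G$-Lipschitz in the output for $|\cdot|_\infty$, as the hinge and cross-entropy losses are. Then the empirical risk on the simplex is within $G\epsilon$ of a convex function of $t$, and it is at most $\sum_rt_r\mathcal L(\theta^r)+G\epsilon$. The width does not depend on $d$. Labels are not used, so the $x_j$ may include a test set. We have not optimized the exponent.

The permutations in Theorem~\ref{t1} depend on all $K$ networks. This dependence cannot be removed.

\begin{theorem}\label{t2}
Fix $L\ge1$, $k\ge9L+1$ and linearly independent unit vectors $x_1,\dots,x_{9L}$. The following holds for all large $I$. Let $S$ be any set of parameters with $\Pr[\operatorname{dist}(\bar\theta,S)\le I^{1/25}]\ge1/I$, and let $Q:S\to\Pi$ be any map. Then there are $\theta,\theta'\in S$ and $j\le9L$ such that $\theta_{\rm mid}=\frac12(Q(\theta)\theta+Q(\theta')\theta')$ satisfies
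\[
f_j(\theta_{\rm mid};x_j)-f_k(\theta_{\rm mid};x_j)\le-I^{1/25}.
\]
\end{theorem}

Let $x_j$ be a training example of class $j$, and let $S$ consist of networks that fit the data. If a training method obeying Assumption~\ref{a1} with $R\le I^{1/25}$ ends in $S$ with probability at least $1/I$, the theorem applies. Two aligned solutions then have a midpoint whose hinge, cross-entropy and squared losses all diverge with $I$. So the strong form fails. One hidden layer and ten classes are enough.

\medskip
\noindent\textbf{Implications for Landscape Plots.} The proof of Theorem~\ref{t1} also allows us to add to the target $\sum_rt_rf(\theta^r;x_j)$ any $R$-Lipschitz function of $t$ that vanishes at the vertices. The same three trained networks can therefore display a convex surface or a rugged one, depending on the order of a vanishing fraction of their units. In particular, a low barrier after a search over permutations does not show that matched units compute similar features.

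\medskip
\noindent\textbf{Related Works.} The duality approach of~\cite{zss} was developed further in~\cite{wep}. Barriers along curved paths are bounded in~\cite{fb,kud,bat}. For straight paths, Entezari et al.~\cite{ent} obtained the rate $\tilde O(I^{-1/(2d+4)})$ for one hidden layer at initialization. Ferbach et al.~\cite{fer} treated deep networks whose units have independent weights. Without further low-dimensional structure, they need each layer to be exponentially wider than the previous one. Zhan et al.~\cite{zhan} analyzed a teacher--student model with one hidden layer. These arguments pair each unit with a similar unit, whereas ours treats the permutation as a trainable parameter. That idea appears, for a single network, in~\cite{qiu,cai}. Czarnecki et al.~\cite{cz} showed that a freely chosen plane can display any pattern; our planes must pass through the given solutions. Ainsworth et al.~\cite{ains} constructed by hand two small networks that cannot be aligned. Theorem~\ref{t2} concerns the outcomes of training at large width.

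\section{A Single Convex Basin under Feature Learning}
We now average the branches with the factor $1/I$, as in~\cite{zss}.

\medskip
\noindent\textbf{Network Setup.} Let $\sigma$ and $\sigma'$ be Lipschitz, as for tanh, softplus and GELU. Put
\[
z_1=W_1x,\qquad z_l=I^{-1/2}W_l\sigma(z_{l-1}),\qquad f(\theta;x)=I^{-1}A\sigma(z_L).
\]
The initialization $\theta_0$ has independent $N(0,1)$ entries, and we run
\begin{equation}\label{gd}
\theta_{s+1}=\theta_s-\eta I\,\E_{(x,y)\sim\mathcal P_s}\nabla_\theta\,\ell(f(\theta_s;x),y),\qquad s=0,\dots,T-1 .
\end{equation}
This is the maximal update parametrization~\cite{yh}, in which the features of every layer move by a constant amount. We assume that $|x|\le1$, and that $\nabla\ell(\cdot,y)$ is Lipschitz and bounded at the origin, uniformly in $y$. The distributions $\mathcal P_s$ are arbitrary but common to all runs. This includes gradient descent on the empirical or population risk, and SGD with a common data order. In the \emph{stochastic version}, each run replaces $\mathcal P_s$ by its own mini-batch of $B$ fresh samples from $\mathcal P_s$.

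\begin{theorem}\label{t3}
Fix $L,d,k,T,\eta,\sigma,\ell$ and $\epsilon>0$. For all large $I$ there are a convex set $\mathcal C$ of parameters and a function $f^*$ such that:
\begin{enumerate}
\item[(a)] $|f(\theta;x)-f^*(x)|\le\epsilon$ for all $\theta\in\mathcal C$ and all $|x|\le1$;
\item[(b)] with probability at least $1-\epsilon$, there is $\pi\in\Pi$ with $\pi\theta_T\in\mathcal C$.
\end{enumerate}
The same holds for the stochastic version if $B\ge(\log I)^C$. If (a) is required only on $N$ given inputs, then for \eqref{gd} one can take $\epsilon=(\log I)^CI^{-1/(2N+6)}$. Here $C$ does not depend on $I$.
\end{theorem}

Every risk with a Lipschitz loss, empirical or population, is constant on $\mathcal C$ up to $O(\epsilon)$. This gives the strong form, for convex combinations of any number of networks. The power of $I$ in the rate does not depend on the depth. It does deteriorate with $N$, and Theorem~\ref{t1} has no analogue in this scaling.

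\begin{theorem}\label{t4}
Take $L=k=T=1$, the softplus activation, the squared loss, and $n$ orthonormal inputs with label $1$. There are constants $\eta,c>0$ with the following property. If $n,I\to\infty$ and $\log I=o(n)$, then with probability tending to one, two independent full-batch runs have loss $o(1)$, while their midpoint has loss at least $c$ under every permutation.
\end{theorem}

\noindent\textbf{Related Works.} Ferbach et al.~\cite{fer} proved linear connectivity for mean-field networks with one hidden layer by matching weight vectors. In a deep network these vectors have dimension $I$ and cannot be matched. We match pre-activations instead, as the algorithms of~\cite{sj,ains} do; related layerwise conditions are studied in~\cite{zhou}. That the statistics of the units become deterministic at infinite width is known from~\cite{yh}. We prove the quantitative version that we need. The mechanism behind Theorem~\ref{t4} is the variance collapse observed in~\cite{repair}, and \cite{fer} has a related lower bound for matching activations.

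\section{Our Techniques and Proof Sketches}
Theorem~\ref{t1} uses techniques (a) and (b), Theorem~\ref{t2} uses (c), and Theorem~\ref{t3} uses (d). The appendices contain the full proofs.

\medskip
\noindent\textbf{(a) Block Shifts.} We split the last hidden layer into blocks of $K$ units. Reordering one block changes the interpolated output by about $I^{-1/2}$, and different blocks contribute additively. The attainable changes therefore form a Minkowski sum of many small sets. Such a sum is nearly convex, which is the Shapley--Folkman phenomenon used in~\cite{zss}. We can thus reorder blocks fractionally and round at random. Only a vanishing fraction of the blocks is needed, so the rounding error vanishes.

\medskip
\noindent\textbf{(b) Approximate Identity.} We select blocks with a probability that oscillates rapidly in one pre-activation. The oscillation cancels everything except the kink of the ReLU. The mean effect is a narrow bump at one input and one point of the simplex, together with terms concentrated at the vertices. These bumps approximate any H\"older function that vanishes at the vertices. The error that we want to cancel is such a function.

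\medskip
\noindent\textbf{(c) Volume of a Basin.} The parameter space splits into slices of dimension about $4.5LI$ on which a sum of margins is a strongly convex quadratic. A set without barriers meets each slice in a small ball, so its Gaussian measure is at most about $I^{-1.01LI}$. Its $(I!)^L$ permuted copies then cover almost none of the initializations.

\medskip
\noindent\textbf{(d) Frozen Features.} Fix one trained network. The condition that a weight matrix approximately maps its features to its next pre-activations is convex. These conditions, with a bound on operator norms, define $\mathcal C$. Gaussian concentration shows that any other run has nearly the same distribution of pre-activations in each layer, and so can be permuted into $\mathcal C$.

\section{Conclusions}
Width does make the loss between trained deep networks nearly convex, for two different reasons. Under the standard scaling, permutations are expressive enough to remove the barrier at polynomial width, although no common basin exists. Under feature learning a common convex basin exists, but reaching it can take exponential width.

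Three questions remain open. Theorem~\ref{t1} concerns a finite set of inputs, and we do not prove a polynomial bound for the population risk. Theorem~\ref{t2} excludes a rule that serves all pairs in $S$, but not one that serves most pairs. Theorem~\ref{t3} does not cover a number of steps that grows with the width, or small independent mini-batches.

\appendix
\section{Proofs of Theorem \ref{t1}: Connectivity at Polynomial Width}
Throughout the appendices $I$ is large, and $a\lesssim b$ means $a\le C(\log I)^Cb$. An event is \emph{overwhelming} if it fails with probability at most $e^{-c\log^2I}$. An intersection of polynomially many such events is overwhelming. In this appendix the constants $c,C>0$ depend only on $L$ and $K$.

\subsection{Estimates near the initialization}
Define the seminorm
\[
\|\theta\|_*=I^{-1/2}\max\Big\{\max_j|W_1x_j|,\ \|W_2\|,\dots,\|W_L\|,\ \|A\|\Big\}\le I^{-1/2}|\theta| .
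\]
If $\|\theta\|_*$ and $\|\theta'\|_*$ are bounded by a constant, induction on $l$ gives, at each input $x_j$,
\begin{equation}\label{fwd}
|h_l|\le C,\qquad |h_l-h_l'|+I^{-1/2}|z_l-z_l'|+I^{-1/2}|f-f'|\le C\|\theta-\theta'\|_* .
\end{equation}
For an output coordinate $o$, put $D_l=\operatorname{diag}(\mathbf 1[z_l>0])$, $u_L=A^\top e_o$ and $u_{l-1}=\sqrt{2/I}\,W_l^\top D_lu_l$. Let $\nabla f_o$ have the blocks $\sqrt{2/I}\,D_lu_lh_{l-1}^\top$ for $W_l$ and $e_oh_L^\top$ for $A$. On a line segment in parameter space all pre-activations are piecewise polynomial. Hence $\nabla f_o$ gives the derivative of $f_o$ along the segment at all but finitely many points.

Let $\Sp$ be the unit sphere of $\R^K$, and let $\mathcal N\subset\Sp$ be an $I^{-10}$-net of polynomial size that contains $e_1$. For $\omega\in\Sp$ put $\theta_\omega=\sum_r\omega_r\theta^r$ and $\bar\theta_\omega=\sum_r\omega_r\bar\theta^r$. Each $\bar\theta_\omega$ has independent $N(0,1)$ entries. We write $h_l(\omega,j)$ for the value of $h_l$ at $(\theta_\omega,x_j)$ and $\bar h_l(\omega,j)$ for its value at $(\bar\theta_\omega,x_j)$, and likewise for other quantities.

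For standard Gaussians $z,z'$ with correlation $\zeta$, we have~\cite{cs}
\[
\kappa(\zeta):=2\E[\sigma(z)\sigma(z')]=\big(\sqrt{1-\zeta^2}+(\pi-\arccos\zeta)\zeta\big)/\pi .
\]
This function increases from $0$ to $1$ on $[-1,1]$, with $0\le\kappa'\le1$, and $\kappa'\ge\frac12$ on $[0,1]$. Define $\rho_0(s,\zeta)=\zeta$ and $\rho_l(s,\zeta)=\kappa(s\rho_{l-1}(s,\zeta))$ for $s,\zeta\in[-1,1]$. By induction,
\begin{equation}\label{rho}
|\rho_l|\le1,\qquad \rho_l(s,1)\ge s^l\ \text{ if }s\ge0,\qquad |\rho_l(s,\zeta)|\le1-2^{-l}\delta\ \text{ if }|\zeta|\le1-\delta .
\end{equation}

\begin{lemma}\label{init}
With overwhelming probability, $\|\bar\theta^r\|_*\le3$ for all $r$, and the following hold for all $\omega,\omega'\in\mathcal N$ and all indices.
\begin{enumerate}
\item[(i)] $|\ip{\bar h_l(\omega,j),\bar h_l(\omega',j')}-\rho_l(\ip{\omega,\omega'},\ip{x_j,x_{j'}})|\lesssim I^{-1/2}$.
\item[(ii)] For each $\tau\ge I^{-1/2}$, at most $C\tau I$ entries of $\bar z_l(\omega,j)$ lie in $[-\tau,\tau]$.
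\item[(iii)] All entries of $\bar A^r$, $\bar W_L^r\bar h_{L-1}(\omega,j)$, $f(\bar\theta_\omega;x_j)$ and $\bar u_l(\omega,j)$ are $\lesssim1$ in absolute value.
\item[(iv)] $|f(\bar\theta_\omega;x_j)-f(\bar\theta_{\omega'};x_j)|_\infty\lesssim|\omega-\omega'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $n,k\le I$, the first claim is the standard bound for Gaussian matrices, and union bounds over all indices are allowed. Condition on the layers below $l$, and let $h,h'$ be the two feature vectors entering layer $l$. The inner product in (i) is an average of $I$ independent subexponential variables with mean $|h||h'|\kappa(\ip{\omega,\omega'}\ip{h,h'}/(|h||h'|))$. Bernstein's inequality and induction on $l$ give (i). In particular $\big||\bar h_l|-1\big|\lesssim I^{-1/2}$. Under the same conditioning, the entries of $\bar z_l$ are independent $N(0,|h|^2)$ variables, so a Chernoff bound for dyadic $\tau$ gives (ii).

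Each entry in (iii) is a centered Gaussian of variance at most $C$, after conditioning on the layers below $L$ for the second quantity and on all hidden layers for the last two. Given the hidden layers, each entry of the difference in (iv) is a centered Gaussian of variance $\sum_r|\omega_r\bar h_L(\omega,j)-\omega_r'\bar h_L(\omega',j)|^2$. By \eqref{fwd} this is at most $C|\omega-\omega'|^2$.
\end{proof}

We work on this event. By \eqref{fwd}, statement (i) and the first three bounds in (iii) extend to all of $\Sp$, and (iv) extends with an additive error $I^{-9}$.

\begin{lemma}\label{holder}
For all $\omega,\omega'\in\Sp$ and all $j$, we have $|f(\theta_\omega;x_j)|_\infty\lesssim R$ and
\[
|f(\theta_\omega;x_j)-f(\theta_{\omega'};x_j)|_\infty\lesssim R\beta^{1/3},\qquad\text{where }\beta=|\omega-\omega'|+R/\sqrt I .
\]
\end{lemma}
\begin{proof}
The first bound follows from (iii) and \eqref{fwd}. For the second we count sign changes, as in~\cite{als}. Let $\nu\in\mathcal N$ be closest to $\omega$, and let bars refer to $(\bar\theta_\nu,x_j)$. Consider any $\theta$ with $\|\theta-\bar\theta_\nu\|_*\le C\beta$. If $D_l$ and $\bar D_l$ differ at unit $i$, then $|\bar z_{l,i}|\le\tau$ or $|z_{l,i}-\bar z_{l,i}|\ge\tau$. By (ii) and \eqref{fwd}, at most $CI(\tau+\beta^2/\tau^2)$ units qualify. Taking $\tau=\beta^{2/3}$ and using (iii), we get $|(D_l-\bar D_l)\bar u_l|\lesssim\beta^{1/3}\sqrt I$. Backward induction on $l$ then gives $|D_lu_l-\bar D_l\bar u_l|\lesssim\beta^{1/3}\sqrt I$, and hence $|\nabla f_o(\theta)-\nabla f_o(\bar\theta_\nu)|\lesssim\beta^{1/3}$.

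This applies on the segment from $\bar\theta_\omega$ to $\theta_\omega$, which has length at most $CR$. Integrating,
\[
\big|f_o(\theta_\omega)-f_o(\bar\theta_\omega)-\ip{\nabla f_o(\bar\theta_\nu),\theta_\omega-\bar\theta_\omega}\big|\lesssim R\beta^{1/3}.
\]
The same holds for $\omega'$ with the same $\nu$. The two inner products differ by at most $CR|\omega-\omega'|$, because $|\nabla f_o(\bar\theta_\nu)|\le C$. Subtract and use (iv).
\end{proof}

Let $\Sp_+$ be the nonnegative part of $\Sp$, and define the target
\[
F_j(\omega)=\Big(\sum_r\omega_r\Big)^L\sum_r\omega_rf(\theta^r;x_j).
\]
For $t\in\Delta_K$ we have $|t|\le1$ and $|t|^{L+1}F_j(t/|t|)=\sum_rt_rf(\theta^r;x_j)$. Since $f$ is positively homogeneous of degree $L+1$ in $\theta$, it suffices to achieve
\begin{equation}\label{goal}
\Big|f\Big(\sum_r\omega_r\pi_r\theta^r;x_j\Big)-F_j(\omega)\Big|_\infty\le\epsilon\qquad\text{for all }\omega\in\Sp_+\text{ and all }j.
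\end{equation}
Set $\lambda=I^{1/(4K+4)}$ and
\[
g_j(\omega)=\max\{0,\,1-2\operatorname{dist}(\omega,\Sp_+)\}\,\big(F_j(\omega)-f(\theta_\omega;x_j)\big).
\]
On $\Sp_+$ this is the correction that the permutations must supply. Since $R/\sqrt I\le1/\lambda$, Lemma~\ref{holder} gives
\begin{equation}\label{g}
g_j(e_r)=0,\qquad|g_j|_\infty\lesssim R,\qquad|g_j(\omega)-g_j(\omega')|_\infty\lesssim R\,(|\omega-\omega'|+1/\lambda)^{1/3}.
\end{equation}
The target enters the rest of the proof only through \eqref{g}.

\subsection{Construction of the permutations}
\noindent\textbf{Technique (a): Block Shifts.} Form $m=\lfloor I/K\rfloor$ disjoint blocks of $K$ units in the last hidden layer. To \emph{shift} a block is to rotate its units cyclically by $r-1$ places in network $r$, for every $r$. Let $a_i^r$ be column $i$ of $A^r$, and let $y_i^r(\omega,j)$ be entry $i$ of $W_L^rh_{L-1}(\omega,j)$. Shifts do not affect $h_{L-1}(\omega,j)$. A position that holds unit $i_r$ of network $r$, for each $r$, contributes $\sqrt{2/I}\,\phi_{i_1\dots i_K}$ to the interpolated output, where
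\[
\phi_{i_1\dots i_K}(\omega,j)=\Big(\sum_r\omega_ra^r_{i_r}\Big)\,\sigma\Big(\sum_r\omega_ry^r_{i_r}(\omega,j)\Big).
\]
Let $v_b$ be the sum of $\phi$ over the $K$ shifted tuples of block $b$, minus the sum over its $K$ original tuples $(i,\dots,i)$. Shifting the blocks in a set $\mathcal B$ gives exactly
\begin{equation}\label{add}
f\Big(\sum_r\omega_r\pi_r\theta^r;x_j\Big)=f(\theta_\omega;x_j)+\sqrt{2/I}\sum_{b\in\mathcal B}v_b(\omega,j).
\end{equation}

Let $\bar v_b$ be the same quantity at initialization, so that $|\bar v_b|_\infty\lesssim1$. For fixed $(\omega,j)$, let $d_b^2$ be the sum of $|a_i^r-\bar a_i^r|^2+|y_i^r-\bar y_i^r|^2$ over all $r$ and all $i$ in block $b$. Assumption~\ref{a1} and \eqref{fwd} give $\sum_bd_b^2\le CR^2$, and (iii) gives $|v_b-\bar v_b|_\infty\lesssim d_b+d_b^2$. By Cauchy--Schwarz,
\begin{equation}\label{train}
\sqrt{2/I}\sum_{b\in\mathcal B}|v_b-\bar v_b|_\infty\lesssim I^{-1/2}\big(R\sqrt{|\mathcal B|}+R^2\big).
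\end{equation}

\medskip
\noindent\textbf{Technique (b): Approximate Identity.} For standard Gaussians $z,z'$ with correlation $\zeta$, put $\Psi(\zeta)=-\lambda^2\E[\sigma(z)\cos(\lambda z')]$.

\begin{lemma}\label{psi}
The function $\Psi$ is $C\lambda^4$-Lipschitz on $[-1,1]$, and $|\Psi(\zeta)|\le Ce^{-\lambda^2(1-|\zeta|)/4}$. If $\zeta\ge\frac12$, then $\Psi(\zeta)\ge ce^{-\lambda^2(1-\zeta)}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density. Conditioning on $z$ gives
\[
\Psi(\zeta)=-\lambda^2e^{-\lambda^2(1-\zeta^2)/2}H(\lambda\zeta),\qquad H(y)=\int_0^\infty z\varphi(z)\cos(yz)\,dz .
\]
Both $H$ and $H'$ are bounded. This proves the Lipschitz bound, and the upper bound when $|\zeta|\le\frac12$. Three integrations by parts give $H(y)=-\varphi(0)y^{-2}+O(|y|^{-3})$, which proves both bounds when $|\zeta|\ge\frac12$.
\end{proof}

If $i$ is the first unit of block $b$, define
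\[
\gamma_b(\omega',j')=\lambda^2\Big(\sum_r\omega_r'\bar a_i^r\Big)\cos\bigg(\frac{\lambda\sum_r\omega_r'\bar y_i^r(\omega',j')}{|\bar h_{L-1}(\omega',j')|}\bigg)\in\R^k .
\]
Given $(\omega,j)$ and $(\omega',j')$, write $s_r=\omega_r\omega_r'$, $s=\sum_rs_r$ and $\rho=\rho_{L-1}(s,\ip{x_j,x_{j'}})$, and set
\[
\mathcal K_{jj'}(\omega,\omega')=s\Psi(s\rho)-\sum_rs_r\Psi(s_r\rho).
\]

\begin{lemma}\label{lln}
With overwhelming probability, for all $\omega,\omega'\in\Sp$ and all $j,j'$,
\[
\Big|\frac1m\sum_b\bar v_b(\omega,j)\Big|_\infty\lesssim I^{-1/2},\qquad
\Big|\frac1m\sum_b\bar v_b(\omega,j)\gamma_b(\omega',j')^\top-\mathcal K_{jj'}(\omega,\omega')\,\mathrm{Id}_k\Big|_\infty\lesssim\lambda^4I^{-1/2}.
\]
\end{lemma}
\begin{proof}
Condition on the initial layers below $L$. The blocks are then independent and identically distributed. The $\bar a$'s are centered and independent of the $\bar y$'s, so $\E\bar v_b=0$. Let $h=\bar h_{L-1}(\omega,j)$, and let $\hat\rho$ be the cosine of its angle with $\bar h_{L-1}(\omega',j')$.

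Consider a tuple that uses the first unit of the block in exactly the networks $r\in J$, and put $s_J=\sum_{r\in J}s_r$. Its output weight has covariance $s_J\mathrm{Id}_k$ with the output weight in $\gamma_b$. Its pre-activation has variance $|h|^2$, and correlation $s_J\hat\rho$ with the one in $\gamma_b$. Hence $\E[\bar\phi\gamma_b^\top]=-|h|s_J\Psi(s_J\hat\rho)\mathrm{Id}_k$. One original tuple has $J=\{1,\dots,K\}$ and the others have $J=\emptyset$. The shifted tuples have $J=\{1\},\dots,\{K\}$. Therefore
\[
\E[\bar v_b\gamma_b^\top]=|h|\Big(s\Psi(s\hat\rho)-\sum_rs_r\Psi(s_r\hat\rho)\Big)\mathrm{Id}_k .
\]
By Lemmas~\ref{init}(i) and~\ref{psi}, replacing $(|h|,\hat\rho)$ by $(1,\rho)$ costs $\lesssim\lambda^4I^{-1/2}$.

Each entry of $\bar v_b$ and of $\lambda^{-2}\bar v_b\gamma_b^\top$ is dominated by a sum of $2K$ absolute products of at most three Gaussians of bounded variance. Truncation at $C\log^3I$ changes its mean by at most $e^{-c\log^2I}$, and with overwhelming probability changes no summand. Hoeffding's inequality now gives both claims on $\mathcal N$. By \eqref{fwd} and Lemma~\ref{psi}, all functions involved are $I^5$-Lipschitz in $(\omega,\omega')$, so the claims extend to $\Sp$.
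\end{proof}

The events of Lemmas~\ref{init} and~\ref{lln} depend only on the initializations, and we now fix initializations in both. Let $d\omega'$ be the uniform probability measure on $\Sp$, and put
\[
G(s)=s\Psi(s\rho_{L-1}(s,1)),\qquad Z=\int_{\ip{\omega,\omega'}\ge-1/2}G(\ip{\omega,\omega'})\,d\omega' .
\]
By rotation invariance, $Z$ does not depend on $\omega$.

\begin{lemma}\label{approx}
We have $Z\ge c\lambda^{1-K}$, and for all $\omega\in\Sp_+$ and all $j$,
\[
\Big|\frac1Z\sum_{j'}\int\mathcal K_{jj'}(\omega,\omega')g_{j'}(\omega')\,d\omega'-g_j(\omega)\Big|_\infty\lesssim R\lambda^{-1/3}+nR\lambda^{K-1}e^{-c\delta\lambda^2}.
\]
\end{lemma}
\begin{proof}
If $s=\ip{\omega,\omega'}\ge-\frac12$, then $1-|s|\ge|\omega-\omega'|^2/6$, so $|G(s)|\le Ce^{-c\lambda^2|\omega-\omega'|^2}$ by Lemma~\ref{psi}. By \eqref{rho}, $G(s)\ge0$ for $s\ge2^{-1/L}$, and $G(s)\ge c$ when $|\omega-\omega'|\le1/\lambda$. The range $s<2^{-1/L}$ contributes $O(e^{-c\lambda^2})$ to $Z$. Thus $Z\ge c\lambda^{1-K}$. Consequently, for every $\nu\in\Sp$,
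\begin{equation}\label{bump}
\frac1Z\int e^{-c\lambda^2|\nu-\omega'|^2}\big(|\nu-\omega'|+1/\lambda\big)^{1/3}d\omega'\le C\lambda^{-1/3}.
\end{equation}

On the support of $g_{j'}$ we have $\ip{\nu,\omega'}\ge-\frac12$ for all $\nu\in\Sp_+$. First take $j'=j$. By \eqref{g} and \eqref{bump} with $\nu=\omega$, the term $G(s)$ of the kernel yields $g_j(\omega)$ up to an error $\lesssim R\lambda^{-1/3}$. Since $|s_r\rho|\le|\omega_r'|$, the term $s_r\Psi(s_r\rho)$ is at most $Ce^{-c\lambda^2|e_r-\omega'|^2}$ in absolute value on that support. As $g_j(e_r)=0$, its contribution is $\lesssim R\lambda^{-1/3}$ by \eqref{bump} with $\nu=e_r$. Finally, for $j'\ne j$, \eqref{rho} and Lemma~\ref{psi} give $|\mathcal K_{jj'}|\le Ce^{-c\delta\lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Define
\[
\Gamma_b=\frac1Z\sum_{j'}\int\ip{\gamma_b(\omega',j'),g_{j'}(\omega')}\,d\omega',\qquad M=1+\max_b|\Gamma_b|,\qquad p_b=\frac{\sqrt{I/2}}{m}\,(\Gamma_b+M).
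\]
Then $M\lesssim nkR\lambda^{K+1}=nkRI^{1/4}$, so $0\le p_b\le CM/\sqrt I\le1$. We have
\[
\sqrt{2/I}\sum_bp_b\bar v_b=\frac1m\sum_b\Gamma_b\bar v_b+\frac Mm\sum_b\bar v_b .
\]
By Lemma~\ref{lln}, this differs from the kernel integral in Lemma~\ref{approx} by $\lesssim nkR\lambda^{K+3}I^{-1/2}\le nkRI^{-1/12}$.

Put each block $b$ into $\mathcal B$ independently with probability $p_b$. By Markov's inequality, $|\mathcal B|\le CM\sqrt I$ with probability at least $3/4$. Each entry of $\sqrt{2/I}\sum_b(\mathbf 1[b\in\mathcal B]-p_b)\bar v_b(\omega,j)$ has variance $\lesssim M/\sqrt I$ and summands $\lesssim I^{-1/2}$. By Bernstein's inequality on $\mathcal N$ and Lipschitz continuity, with overwhelming probability it is $\lesssim\sqrt M\,I^{-1/4}$ for all $\omega$ and $j$. Fix a set $\mathcal B$ with both properties. By \eqref{add}, \eqref{train} and Lemma~\ref{approx}, the left side of \eqref{goal} is
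\[
\lesssim R\lambda^{-1/3}+nR\lambda^{K-1}e^{-c\delta\lambda^2}+nkRI^{-1/12}+R\sqrt{nkR}\,I^{-1/8}+R^2I^{-1/2}.
\]
We have $nkR/(\delta\epsilon)\le I^{1/(20K)}$ and $\lambda^{1/3}\ge I^{1/(18K)}$. So each term is at most $\epsilon I^{-c}$, and \eqref{goal} holds for $I\ge I_0(L,K)$. The number of moved units is at most $K|\mathcal B|\lesssim I^{1/40+3/4}$, which is below $I^{4/5}$.
\end{proof}

\section{Proofs of Theorem \ref{t2}: No Single Basin}
\noindent\textbf{Technique (c): Volume of a Basin.} Here constants may depend on $L$, $k$ and the inputs. Put $q=9L$ and $\mu_j(\theta)=f_j(\theta;x_j)-f_k(\theta;x_j)$. At initialization, for $i\le I$ and $j\le q$, let $z_{ij}$ be entry $i$ of $z_L$ at input $x_j$, and let $a_{ij}=A_{ji}-A_{ki}$. Then
\[
\Phi:=\sum_{j\le q}\mu_j=\sqrt{2/I}\,\sum_{i,j}a_{ij}\sigma(z_{ij}).
\]
Let $\Sigma$ be the Gram matrix of the $q$ vectors $h_{L-1}$. Call an initialization \emph{good} if $\|\bar\theta\|_*\le3$, if $|\mu_j(\bar\theta)|\le I^{1/25}$ for all $j$, if the eigenvalues of $\Sigma$ lie in $[c,C]$, and if at least $0.49qI$ of the $z_{ij}$ are positive.

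Being good is an overwhelming event. The first two conditions follow from Lemma~\ref{init} with $\omega=e_1$. By part (i), $\Sigma$ approaches the matrix $\Sigma_{L-1}$, where $\Sigma_0\succ0$ is the Gram matrix of the inputs and $\Sigma_l=\kappa(\Sigma_{l-1})$ entrywise. The power series of $\kappa$ has nonnegative coefficients and linear coefficient $\frac12$, so $\Sigma_l\succeq\frac12\Sigma_{l-1}$ by the Schur product theorem. The last condition follows from a Chernoff bound for each $j$.

Suppose that the conclusion of the theorem fails. Fix $\pi\in\Pi$, and let $E_\pi$ be the set of good initializations at distance at most $I^{1/25}$ from $Q^{-1}(\pi)$. This is a Borel set, whatever $S$ and $Q$ are. Applying the same permutation to two networks does not change the function computed at their midpoint. So every midpoint of two elements of $Q^{-1}(\pi)$ has $\mu_j>-I^{1/25}$ for all $j$. By \eqref{fwd} and goodness, all $\bar\theta,\bar\theta'\in E_\pi$ satisfy
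\begin{equation}\label{def}
\tfrac12\Phi(\bar\theta)+\tfrac12\Phi(\bar\theta')-\Phi\big(\tfrac12(\bar\theta+\bar\theta')\big)\le CI^{1/25}.
\end{equation}

Condition on $W_1,\dots,W_{L-1}$, with $\Sigma$ as above. The pair $(z,a)$ is now a linear function of $(W_L,A)$. Condition also on the projection of $(W_L,A)$ onto the kernel of this function, which is independent of $(z,a)$. The parameters are then an affine function of $(z,w)$, where $w=a-z$. The rows of $z$ and $a$ are independent Gaussians with covariances $\Sigma$ and $\mathrm{Id}+\mathbf 1\mathbf 1^\top$, respectively. Hence $(z,w)$ has a density bounded by $C^I\exp(-c|z|^2-c|w|^2)$.

Fix a set $P$ of $D\ge0.49qI=4.41LI$ index pairs. Fix $w$ and nonpositive values of $z$ outside $P$, and let $z$ vary in the positive orthant on $P$. This slice is convex, and on it
\[
\Phi=\sqrt{2/I}\sum_{(i,j)\in P}(z_{ij}^2+w_{ij}z_{ij}).
\]
For two points of the slice, the left side of \eqref{def} equals $\frac14\sqrt{2/I}\,|z-z'|^2$. Therefore $E_\pi$ meets the slice within a ball of radius $CI^{0.27}$. The volume of this ball is at most
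\[
\big(CI^{0.27}/\sqrt D\big)^D\le\big(CI^{-0.23}\big)^{4.41LI}\le C^II^{-1.01LI}.
\]
Integrate the density bound over $w$ and the remaining entries of $z$, and sum over the at most $2^{qI}$ sets $P$. This gives $\Pr[E_\pi]\le C^II^{-1.01LI}$. Since $|\Pi|\le I^{LI}$,
\[
\Pr[\operatorname{dist}(\bar\theta,S)\le I^{1/25}]\le e^{-c\log^2I}+C^II^{-0.01LI}<1/I
\]
for large $I$, a contradiction. \qed

\section{Proofs of Theorem \ref{t3}: The Convex Basin}
Here constants may depend on everything except $I$ and $B$. Put $\|v\|_I=|v|/\sqrt I$ and $\|\theta\|_\circ=I^{-1/2}\max\{\|W_1\|,\dots,\|W_L\|,\|A\|\}$. For an output coordinate $o$, let
\[
u_L=A^\top e_o,\qquad p_l=\sigma'(z_l)\odot u_l,\qquad u_{l-1}=I^{-1/2}W_l^\top p_l ,
\]
where $\odot$ is the entrywise product. The blocks of $I\nabla_\theta f_o$ are $p_1x^\top$, then $I^{-1/2}p_l\sigma(z_{l-1})^\top$ for $2\le l\le L$, and $e_o\sigma(z_L)^\top$. If $\|\theta\|_\circ$ is bounded, then so are $|f|$ and the norms $\|\cdot\|_I$ of $z_l,u_l,p_l$. The update caused by any one example then has Euclidean norm $O(\sqrt I)$. Hence on the overwhelming event $E_0=\{\|\theta_0\|_\circ\le3\}$, we have $\|\theta_s\|_\circ\le C_0$ for all $s\le T$, also in the stochastic version.

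Now compare two parameters with bounded $\|\cdot\|_\circ$ at two inputs, and put $\Delta=\|\theta-\theta'\|_\circ+|x-x'|$. The recursions give
\begin{equation}\label{mu}
\|z_l-z_l'\|_I+|f-f'|\le C\Delta,\qquad\|u_l-u_l'\|_I\le C\Big(1+\max_{l'>l}|u_{l'}|_\infty\Big)\Delta .
\end{equation}
The bound for $u_l$ also holds for $p_l$, with the maximum over $l'\ge l$. So one step of \eqref{gd} multiplies $\|\theta-\theta'\|_\circ$ by at most
\begin{equation}\label{step}
C\Big(1+\sup_{x,o,l}|u_l|_\infty\Big).
\end{equation}
Only the vectors $u_l$ of the first parameter appear in these bounds.

\begin{lemma}\label{lip}
There is an overwhelming set $E\subset E_0$ of initializations on which, uniformly in $|x|\le1$, the vectors $u_l$ at steps $s<T$ and $z_l$ at step $T$ satisfy $|\cdot|_\infty\lesssim1$. For $\theta_0,\theta_0'\in E$, we have $\|\theta_T-\theta_T'\|_\circ\lesssim I^{-1/2}|\theta_0-\theta_0'|$.
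\end{lemma}
\begin{proof}
List these vectors as $v_1,v_2,\dots$, by increasing step and, within a step, by decreasing layer. The list has bounded length. Suppose that $E_{t-1}\subset E_0$ is overwhelming and $\Pi$-invariant, and that the bound holds on it for $v_1,\dots,v_{t-1}$. By \eqref{mu} and \eqref{step}, for initializations in $E_{t-1}$,
\[
|v_t(\theta_0,x)-v_t(\theta_0',x')|\lesssim|\theta_0-\theta_0'|+\sqrt I\,|x-x'| .
\]
Fix $x$ and a unit $i$, and extend $v_{t,i}(\cdot,x)$ from $E_{t-1}$ to all initializations with the same Lipschitz constant. Training commutes with $\Pi$, so
\[
\E\big[v_{t,i}^2\mathbf 1_{E_{t-1}}\big]=\E\big[\|v_t\|_I^2\mathbf 1_{E_{t-1}}\big]\le C .
\]
The extension therefore has a bounded median. By Gaussian concentration it is $\lesssim1$ with overwhelming probability. A union bound over the units and a $1/I$-net of the unit ball gives $\sup_x|v_t|_\infty\lesssim1$. Let $E_t$ be the part of $E_{t-1}$ where this bound holds; it is again overwhelming and $\Pi$-invariant. Take $E$ to be the last of these sets. The final claim follows from \eqref{step}.
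\end{proof}

\begin{lemma}\label{match}
Let $X$ be a set of $N$ inputs, and let $\tau=I^{-1/(2N+6)}$. For two independent runs of \eqref{gd}, with overwhelming probability the first can be permuted so that, at step $T$,
\[
\|z_l(x)-z_l'(x)\|_I+|f(x)-f'(x)|\lesssim\tau\qquad\text{for all }l\text{ and all }x\in X .
\]
\end{lemma}
\begin{proof}
If a real function is $\Lambda$-Lipschitz on $E$, then by Lipschitz extension and Gaussian concentration its values at two independent initializations differ by $\lesssim\Lambda$ with overwhelming probability. By Lemma~\ref{lip} and \eqref{mu}, this applies to each output with $\Lambda\lesssim I^{-1/2}$.

Fix a layer, and let $\nu,\nu'$ be the empirical measures of the vectors $(z_{l,i}(x))_{x\in X}\in\R^N$, $i\le I$, in the two runs. They are supported in a fixed cube of side $\lesssim1$. Cover it by a grid of mesh $\tau$, which has $\lesssim\tau^{-N}$ nodes. Let $\{\chi_a\}$ be the multilinear tent functions of the grid. They are $C/\tau$-Lipschitz and sum to one. Each $\int\chi_a\,d\nu$ has Lipschitz constant $\lesssim\tau^{-1}I^{-1/2}$ on $E$. So with overwhelming probability
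\[
\sum_a\Big|\int\chi_a\,d(\nu-\nu')\Big|\lesssim\tau^{-N-1}I^{-1/2}=\tau^2 .
\]
Moving each point to the nodes with the weights $\chi_a$ displaces it by at most $C\tau$. The two resulting measures differ in mass $\lesssim\tau^2$, within a set of diameter $\lesssim1$. Hence the $2$-Wasserstein distance between $\nu$ and $\nu'$ is $\lesssim\tau$. By Birkhoff's theorem it is attained by a permutation of the units. Permuting one layer leaves the other pre-activations unchanged, so all layers can be matched at once.
\end{proof}

\noindent\textbf{Technique (d): Frozen Features.} By Fubini's theorem there is a trained network $\theta^*$ with $\|\theta^*\|_\circ\le C_0$ such that, with probability at least $1-1/I$, a fresh run starts in $E$ and can be matched to $\theta^*$ as in Lemma~\ref{match}. Let $z_l^*$ and $f^*$ be its pre-activations and output. For $\alpha>0$, let $\mathcal C$ consist of all $\theta$ with $\|\theta\|_\circ\le C_0$ such that, for $x\in X$ and $2\le l\le L$,
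\[
\|W_1x-z_1^*\|_I\le\alpha,\qquad\|I^{-1/2}W_l\sigma(z_{l-1}^*)-z_l^*\|_I\le\alpha,\qquad|I^{-1}A\sigma(z_L^*)-f^*|\le\alpha .
\]
Each condition bounds a norm of an affine function of $\theta$, so $\mathcal C$ is convex.

For $\theta\in\mathcal C$ we have $\|z_l-z_l^*\|_I\le\alpha+C\|z_{l-1}-z_{l-1}^*\|_I$, and therefore $|f-f^*|\le C\alpha$ on $X$. Conversely, the $l$-th constraint function is at most $\|z_l-z_l^*\|_I+C\|z_{l-1}-z_{l-1}^*\|_I$, and likewise for the output. So every matched run lies in $\mathcal C$ for some $\alpha\lesssim\tau$. This proves the claim for $N$ inputs.

By \eqref{mu}, $f^*$ and all networks in $\mathcal C$ are $C_1$-Lipschitz in $x$, where $C_1$ does not depend on $X$. Taking $X$ to be an $\epsilon/(4C_1)$-net of the unit ball, and $I$ large, proves (a) and (b).

For the stochastic version, compare the run with the run of \eqref{gd} from the same initialization in $E$. At each iterate of the latter, the mini-batch update and the mean update differ by at most $C/\sqrt B$ in expected $\|\cdot\|_\circ$ norm. By \eqref{step} and Lemma~\ref{lip}, the expected distance between the two runs at step $T$ is $\lesssim B^{-1/2}$. If $B\ge(\log I)^C$ with $C$ large, this distance is at most $1/\log I$ with probability $1-o(1)$. Increasing $\alpha$ by $O(1/\log I)$ completes the proof. \qed

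\section{Proofs of Theorem \ref{t4}: Exponential Width Can Be Necessary}
Let $\ell(f,y)=\frac12(f-y)^2$. For $\xi\sim N(0,1)$ put $\mu=\E\sigma(\xi)$ and $\mu'=\E\sigma(\xi/\sqrt2)$. Since $\xi/\sqrt2$ is distributed as the average of two independent copies of $\xi$, strict convexity gives $0<\mu'<\mu$. Take $\eta=\mu^{-2}$.

At initialization, the output weights $a_i$ and the pre-activations $z_{ij}$ are independent standard Gaussians. Primes refer to the second run, and all estimates below hold in probability. Since $\log I=o(n)$, Gaussian concentration and a union bound give, uniformly in $i$ and $i'$,
\[
\frac1n\sum_j\sigma(z_{ij})=\mu+o(1),\qquad\frac1n\sum_j\sigma(z_{ij})^2=O(1),\qquad\frac1n\sum_j\sigma\Big(\frac{z_{ij}+z'_{i'j}}2\Big)=\mu'+o(1).
\]
The initial residuals $r_j=f(x_j)-1$ equal $-1+o(1)$ in mean square over $j$. The gradient step adds $-\frac\eta n\sum_jr_j\sigma(z_{ij})=1/\mu+o(1)$ to $a_i$. It adds $-\frac\eta nr_ja_i\sigma'(z_{ij})$ to $z_{ij}$, whose root mean square over $j$ is $O(\sqrt{\log I}/n)=o(1)$. Both estimates are uniform in $i$. The trained outputs are therefore $\frac1{\mu I}\sum_i\sigma(z_{ij})+o(1)=1+o(1)$ in mean square over $j$, and both runs have loss $o(1)$.

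Under any permutation, the output weights of the midpoint have mean $1/\mu+o(1)$ and mean absolute value $O(1)$. Each of its units has mean activation $\mu'+o(1)$ over the data. Its mean output is thus $\mu'/\mu+o(1)$, uniformly over permutations. By Jensen's inequality its loss is at least $\frac12(1-\mu'/\mu)^2-o(1)$. \qed

\end{document}
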